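\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amsthm,amssymb}
\usepackage[top=2.2cm,bottom=2.2cm,left=2.5cm,right=2.5cm]{geometry}
\usepackage[colorlinks=true,urlcolor=blue,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{assume}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sign}{\mathrm{sign}}
\allowdisplaybreaks

\begin{document}

\title{\bf Reduced-rank prediction of multiple binary responses from sparse covariates: a conditional computational threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how many observations an efficient algorithm needs in order to predict $q$ binary responses from $p$ shared covariates, when the coefficient matrix has low rank and most responses are missing. We consider noiseless responses and sparse covariates whose supports are random and whose values are arbitrary. The rank, the sparsity and the bit length are polylogarithmic, and $p$ and $q$ are polynomially related. Up to logarithmic factors, $p+q$ observations suffice with unlimited computation. We give a quasi-polynomial-time algorithm for which $p\sqrt q+q$ suffice. Assuming that sparse parities with low noise are hard to learn, we show that this exponent is optimal when $p$ and $q$ are comparable: with $q^{3/2-\delta}$ observations no efficient algorithm beats random guessing, already at logarithmic rank. The same assumption has two further consequences. The hinge-loss Gibbs posterior cannot be sampled efficiently for general designs. For complete noisy responses, no efficient method attains the reduced-rank rate on all designs with a constant below $2$ in front of the Bayes risk.
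\end{abstract}

\paragraph*{Keywords:} binary responses, low-rank predictors, missing data, statistical-computational gap, sparse LPN, Gibbs posterior.

\section{Introduction}

A reduced-rank model predicts $q$ responses from $p$ covariates through a coefficient matrix of small rank $r$. Its purpose is to save data. Separate linear classifiers need on the order of $pq$ observations, whereas rank-$r$ classifiers have VC dimension of order $r(p+q)$ \cite{meta}. For binary and incomplete responses, Luo et al.\ \cite{luo} estimate the matrix under a logistic model. Mai \cite{mai}, building on Cottet and Alquier \cite{cottet}, drops the model and studies a Gibbs posterior based on the hinge loss. The resulting bounds have rate $r(p+q)/m$ for $m$ observations. They place no condition on the design or on which responses are observed, and the size of the coefficients enters only through a logarithm. The posterior is approximated by Langevin Monte Carlo, with no bound on the running time.

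This leaves open how much of the saving an efficient algorithm can keep. The known efficient methods give up part of the generality. Spectral and gradient methods are analysed for well-conditioned random designs \cite{tjj,ding}. Trace-norm and max-norm methods allow general distributions, but their bounds grow at least polynomially with the size of the coefficients \cite{pontil,cai}. On the negative side, hardness of multi-task learning is known for a class constructed for that purpose \cite{bairaktari}. Sample-size gaps are also known for agnostic learning of halfspaces on sparse vectors \cite{daniely} and for noisy tensor completion \cite{barakmoitra}. These results do not cover noiseless linear classifiers, where each response taken alone is a linear program.

We answer the question for sparse covariates with random supports and arbitrary values. Take noiseless responses, with polylogarithmic rank, sparsity and bit length, and write $d=p+q$. Our first result is an algorithm that runs in quasi-polynomial time and uses $p\sqrt q+q$ observations up to logarithmic factors. When $p$ and $q$ are comparable this is $d^{3/2}$, and the exponent does not depend on the rank, the sparsity or the margin. Our second result is a matching lower bound, conditional on the hardness of sparse learning parity with noise (sparse LPN) at low noise. It applies to every efficient predictor, whether or not it has low rank. Under this assumption, the efficient sample size is therefore the geometric mean of the statistical one, $d$, and that of separate classifiers, $d^2$.

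Each direction rests on one new idea. A unit with $s$ nonzero covariates constrains $s+1$ latent vectors, and its label may depend on a delicate cancellation among them. We show that a product distribution on the latent vectors either yields a useful predictor or is exposed by a test involving only two covariates and one response at a time. This reduces the problem to tensors of order three. For the lower bound, we turn parity equations into bets whose presence is hidden. The doubling strategy then makes the total gain, which is an entry of a low-rank linear predictor, exactly equal to a label of our choice.

The other tools are borrowed. We use outlier removal \cite{bfkv,dunagan}, the Cauchy--Schwarz flattening of a tensor \cite{coja,barakmoitra}, a comparison of threshold ranks \cite{brs,ahrs} and smooth boosting \cite{servedio}. Deriving hardness of prediction from encryption goes back to Kearns and Valiant \cite{kearns}.

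Section \ref{sc_problem} sets out the problem, the procedures and the results, including the case of complete responses. Section \ref{sc_conclusion} discusses their limits. The proofs are in Appendix \ref{sc_proofs}.

\section{Problem and method}
\label{sc_problem}

\subsection{Problem statement}

There are $n$ units, whose covariates $x_1,\ldots,x_n$ are the rows of $X\in\mathbb R^{n\times p}$. We observe $m$ i.i.d.\ pairs $(\mathcal O_t,Y_t)$. The position $\mathcal O_t$ has distribution $\Pi$ on $[n]\times[q]$, and $Y_t\in\{-1,1\}$ is the response at that position. A predictor $\widehat Y\in\mathbb R^{n\times q}$ has risk
\[
R(\widehat Y)=\Pp\big(Y\,\widehat Y_{\mathcal O}\le0\big),
\]
where $(\mathcal O,Y)$ is a fresh observation. For $M\in\mathbb R^{p\times q}$ we write $R(M)$ for $R(XM)$. As in \cite{mai}, $M^B$ is a Bayes matrix and $\overline R=R(M^B)$.

\begin{definition}
\label{df_sparse}
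A \emph{sparse problem} with parameters $(s,r,\kappa,B)$, where $s\ge2$, is generated in two steps.
\begin{enumerate}
\item Each unit $i$ receives a \emph{pattern}, consisting of distinct covariates $j_{i,1},\ldots,j_{i,s}$ and a response $k_i$. The patterns are i.i.d., and for all $a\neq b$ and all $j,j',k$,
\[
\Pp(j_{i,a}=j,\ j_{i,b}=j',\ k_i=k)\le\frac{\kappa}{p^2q}.
\]
\item Given the patterns, an integer matrix $X$ and a real matrix $M^B$ of rank at most $r$ are chosen in any way, possibly at random, subject to three conditions. Their entries lie in $[-B,B]$, each $x_i$ vanishes outside its pattern, and $|(XM^B)_{i,k_i}|\ge1$ for every $i$.
\end{enumerate}
The distribution $\Pi$ is uniform on the positions $(i,k_i)$, and the response there is $y_i=\sign(XM^B)_{i,k_i}$.
\end{definition}

The statistician knows $X$, the patterns and the four parameters. The number of units is unrestricted. The values of the covariates may depend on $M^B$ and on the response that is observed. In particular, every unit may lie very close to its decision boundary, relative to the size of the coefficients.

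\subsection{Estimation procedure}

The benchmark with unlimited computation is the Gibbs posterior of \cite{mai},
\[
\widehat\rho_\lambda(M)\propto\exp[-\lambda r^h(M)]\,\pi(M),\qquad
\pi(M)\propto\det(\tau^2I_p+MM^\top)^{-(p+q+2)/2},
\]
where $r^h(M)=m^{-1}\sum_t(1-Y_t(XM)_{\mathcal O_t})_+$. We use the tuning of that paper: $\lambda/m$ is a constant in $(0,2/5]$ and $\tau^2=(p+q)/(2pqm\|X\|_F^2)$.

Our procedure starts from a factorization. After scaling and rounding, the labels are produced by a matrix with entries $\langle u_j^*,v_k^*\rangle$, where the vectors lie in a finite grid $\Sigma\subset\mathbb Z^r$. A \emph{state} assigns a distribution on $\Sigma$ to each covariate and each response. Given weights on the observations, we start from the uniform state and proceed as follows.
\begin{enumerate}
\item Compute from the state a prediction $h_i\in[-1,1]$ for each observed unit (Lemma \ref{lem_test}). Stop if these predictions are correlated with the weighted labels.
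\item Otherwise, the state and the true vectors disagree on one of a few trilinear forms. A spectral computation gives a short list of multiplicative updates of the state (Lemma \ref{lem_list}). At least one of them makes the true vectors more probable.
\item Try every update on the list, and return to the first step.
\end{enumerate}
The search tree has polylogarithmic depth and degree. Boosting combines the resulting weak predictors into an accurate one. We count time in arithmetic operations, treating roots, exponentials and singular value decompositions as exact. The inequalities in the proof have enough slack for finite precision.

\subsection{Theoretical results}

The upper bound needs no complexity assumption.

\begin{theorem}
\label{th_upper}
For every $A\ge1$ there is a constant $C$ such that the following holds for all large $d=p+q$. Consider a sparse problem and an accuracy $\epsilon\in(0,1)$ with
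\[
\max(s,\ r,\ \kappa,\ \log B,\ 1/\epsilon)\le(\log d)^A,\qquad\min(p,q)\ge d^{1/A}.
\]
From $m\ge(p\sqrt q+q)(\log d)^C$ observations, one can compute in time $\exp[(\log d)^C]$ a predictor that satisfies $R(\widehat Y)\le\epsilon$ with probability at least $1-1/d$. It can be evaluated at any position $(i,k_i)$ within the same time.
\end{theorem}

Below, ``efficient'' may mean either randomized polynomial time or randomized quasi-polynomial time, as long as it means the same in the assumption and in the conclusions. Exponents are taken to be rational.

\begin{assume}[Sparse LPN with exponent $\alpha\in(0,1/2)$]
\label{as_lpn}
Let $z$ be uniform on $\{-1,1\}^N$. Draw $\lfloor N^{1+\alpha}\rfloor$ independent equations $(j,j',k,b)$. In each, $(j,j',k)$ is a uniform triple of distinct indices, and $b$ equals $z_jz_{j'}z_k$ with its sign flipped with probability $N^{-\alpha}$. Every efficient algorithm has advantage $o(1/\log N)$ in distinguishing these equations from equations in which the signs $b$ are independent and uniform.
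\end{assume}

Assumptions of this kind originate in \cite{feige,alekhnovich}, and versions with inverse-polynomial noise are used in cryptography \cite{abw,dao}. For example, \cite{abw} works with $N^{1.4}$ equations and noise $N^{-0.2}$. The assumption becomes stronger as $\alpha$ grows. We know of no quasi-polynomial algorithm for any $\alpha<1/2$. See \cite{kmow} for sum-of-squares lower bounds and \cite{bangachev} for algorithms at low noise.

\begin{theorem}
\label{th_lower}
Suppose that Assumption \ref{as_lpn} holds, and fix $0<\alpha_0<\alpha$. For every large $N$ there is a sparse problem with
\[
q=N,\quad p=\Theta(N\log N),\quad n\le N^{1+\alpha},\quad s,r=O(\log N),\quad\kappa=O(\log^2N),\quad B\le\sqrt N,
\]
that has the following property. Given $m=\lfloor N^{1+\alpha_0}\rfloor$ observations, every efficient algorithm satisfies, for every fixed $\epsilon>0$,
\[
\Pp\big(R(\widehat Y)\ge1/2-\epsilon\big)\to1.
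\]
\end{theorem}

\begin{remark}
In this problem the entries of $X$ lie in $\{-1,0,1\}$, and $(XM^B)_{i,k_i}=y_i$ exactly. The lower bound therefore also applies to noiseless reduced-rank linear regression with missing responses.
\end{remark}

To compare with the statistical rate, we record a variant of the PAC-Bayesian bounds of \cite{mai}. It has leading constant one, under a restriction on the noise that all our examples satisfy. It also covers complete responses, where each entry is observed once, independently. In that case $m=nq$ and $\Pi$ is uniform.

\begin{proposition}
\label{pr_gibbs}
Let $M^B$ have rank $r\ge1$, with $|XM^B|\ge1$ on the support of $\Pi$. Suppose that the responses equal $\sign(XM^B)$, except that where $|XM^B|=1$ they may be flipped with probability at most $1/4$. If $m\le2pq(p+q)$, then
\[
\E\int R\,d\widehat\rho_\lambda\le\overline R+\frac{8(p+q)}m+\frac{16r(p+q+2)}{\lambda}\log\Big(1+\frac{\|M^B\|_F}{\tau\sqrt{2r}}\Big).
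\]
\end{proposition}

\begin{corollary}
\label{co_threshold}
\begin{enumerate}
\item Suppose that Assumption \ref{as_lpn} holds against quasi-polynomial time for every $\alpha<1/2$. Fix $A\ge3$, $\delta>0$ and $\epsilon\in(0,1/2)$. To reach risk $\epsilon$ with probability $2/3$ in quasi-polynomial time on all the problems of Theorem \ref{th_upper}, $d^{3/2+\delta}$ observations suffice and $d^{3/2-\delta}$ do not.
\item In the setting of Theorem \ref{th_lower}, $\E\int R\,d\widehat\rho_\lambda=O(N^{-\alpha_0}\log^3N)$. The total variation distance between $\widehat\rho_\lambda$ and the output distribution of any efficient sampler tends to one in probability.
\end{enumerate}
\end{corollary}

\subsection{Dealing with complete responses}

For complete responses, the main bound of \cite{mai} has the form $2.5\,\overline R+r(p+q)/(nq)$, up to logarithmic factors. Copying the observed responses has expected risk at most $2\overline R$, so one would like the same rate with a constant below $2$. Under Assumption \ref{as_lpn}, no efficient method achieves this for general designs.

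\begin{theorem}
\label{th_complete}
Suppose that Assumption \ref{as_lpn} holds for some $\alpha>0$, and fix $\eta\in(0,1/4]$. For every large $N$ there is a random problem with complete responses, in which $q=N$, $p=\Theta(N\log N)$, $n=\lfloor N^{1+\alpha/2}\rfloor$, $r=O(\log N)$ and $\overline R=\eta/q$, with the following properties.
\begin{enumerate}
\item The entries of $X$ and $M^B$ are polynomially bounded, and $\E\int R\,d\widehat\rho_\lambda=(1+o(1))\overline R$.
\item Every efficient algorithm satisfies $\Pp\big(R(\widehat Y)\ge(2-2\eta-\epsilon)\overline R\big)\to1$, for every fixed $\epsilon>0$.
\end{enumerate}
\end{theorem}

\begin{remark}
Here $r(p+q)/(nq)$ is smaller than $\overline R$ by a power of $N$, and $\eta$ may be as small as we like. The problem satisfies both assumptions of \cite{mai}. The empirical hinge risk of $M^B$ is exactly twice its empirical misclassification rate, and the margin condition holds with constant $1/(1-2\eta)$.
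\end{remark}

\section{Discussion and conclusion}
\label{sc_conclusion}

For the sparse problems studied here, with $p$ and $q$ comparable, low rank reduces the sample size by a factor of about $q$ in principle. In quasi-polynomial time it reduces it by about $\sqrt q$, and under sparse LPN by no more. The hard designs depend on the coefficients. Our results therefore do not conflict with the good performance of Langevin methods on Gaussian designs reported in \cite{mai}. They indicate that a proof of fast mixing must restrict the design or the coefficients.

Several questions remain open. Our algorithm is not practical, and we do not know whether its sample size can be reached in polynomial time. It is analysed only for noiseless responses and random sparse patterns. For arbitrary noiseless designs the lower bound still applies, but the right exponent could lie anywhere between $3/2$ and $2$. Finally, our lower bound uses logarithmic rank and comparable dimensions, and it is conditional.

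\appendix
\section{Proofs}
\label{sc_proofs}

\subsection{Proof for Theorem \ref{th_upper}}

Throughout this proof $d$ is large. A positive quantity is \emph{moderate} if it is at most a power of $\log d$ whose exponent depends only on $A$. It is \emph{noticeable} if its reciprocal is moderate. We use $m_0=\lceil D(p\sqrt q+q)\rceil$ distinct units. The moderate number $D$ is chosen last, and no other moderate quantity depends on it.

We first discretize, taking $B$ to be an integer. Choose a basis of columns of $M^B$ with maximal volume. By Cramer's rule, $M^B=UV^\top$ with $r$ columns in each factor, $|U_{jl}|\le B$ and $|V_{kl}|\le1$. Put $\Lambda=4srB^2$, and round the rows of $\Lambda U$ and $\Lambda V$ to integer vectors $u_j^*$ and $v_k^*$. Then $|\langle u_j^*,v_k^*\rangle-\Lambda^2M^B_{jk}|\le2r\Lambda B$, so every unit satisfies
\begin{equation}
\label{eq_truth}
y_i\sum_jX_{ij}\langle u_j^*,v_{k_i}^*\rangle\ge\Lambda^2-2sr\Lambda B^2>0.
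\end{equation}
These vectors lie in $\Sigma=\{-\Lambda B,\ldots,\Lambda B\}^r$, and $\log|\Sigma|$ is moderate.

We call the covariates and the responses \emph{nodes}. A state gives each node a distribution $\mu$ on $\Sigma$ with full support. Form the integer weights $\lceil d|\Sigma|\mu(u)\rceil$, and let $\nu$ be their normalization. Since $\nu\ge\mu\,d/(d+1)$, the two distributions are within total variation $1/d$.

The first lemma is a form of outlier removal \cite{bfkv,dunagan}.

\begin{lemma}
\label{lem_round}
There is a moderate $\beta\ge1$ with the following property. In time polynomial in $d|\Sigma|$, we can partition $\Sigma$ into a remainder $P_0$ and at most $\lceil\log_2d\rceil$ pieces $P_1,P_2,\ldots$, with $\nu(P_0)\le1/d$ and $\nu(P_1)\ge1/2$, such that
\begin{equation}
\label{eq_round}
\max_{P_l}\varphi^2\le\beta\,\E_\nu[\varphi^2\mid P_l]\qquad\text{for every }l\ge1\text{ and every affine function }\varphi.
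\end{equation}
\end{lemma}

\begin{proof}
It is enough to extract, from any set of total integer weight $W$, a piece of weight at least $W/2$ that satisfies \eqref{eq_round}, and then to repeat. Write $\hat u=(1,u)$, let $w(u)$ be the weight of $u$, and put $G_P=\sum_{u\in P}w(u)\hat u\hat u^\top$. This integer matrix has trace at most $K=(d+1)|\Sigma|(1+r\Lambda^2B^2)$. The product of its nonzero eigenvalues is a positive integer, so each of them is at least $K^{-r}$. Put $G_P'=G_P+K^{-r}I$ and $\beta=4(r+1)\log(2K^{r+1})$.

Start from the whole set. While some $u\in P$ has $\hat u^\top(G_P')^{-1}\hat u>\beta/(2W)$, delete it. Each deletion multiplies $\det G_P'$ by at most $\exp[-\beta w(u)/(2W)]$. The determinant stays between $K^{-r(r+1)}$ and $(2K)^{r+1}$, so the deleted weight is at most $W/2$. At the end, each remaining $\hat u$ lies in the range of $G_P$, on which $G_P'\preceq2G_P$. Hence $\hat u\hat u^\top\preceq(\beta/W)G_P$, which gives \eqref{eq_round}.
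\end{proof}

The \emph{summary} of a node consists of its total integer weight and its matrices $G_{P_l}$. It has a moderate number of bits.

We also attach \emph{features} to each node. For each piece, choose an orthonormal basis of the affine functions in $L^2(\nu(\cdot\mid P_l))$ that contains the constant $1$. The features are $1$, $\one_{P_0}$, and the functions $\one_{P_l}\varphi\varphi'/\beta$ with $\varphi,\varphi'$ in that basis. By \eqref{eq_round} they take values in $[-1,1]$. Padding with zero functions, we index the features of all nodes by one set of moderate size.

The next lemma is the main step. Fix a unit, and write $x_1,\ldots,x_s$ for its covariate values on its pattern. Let $u_1,\ldots,u_s,v$ be variables for the nodes in the pattern, and put $S=\sum_ax_a\langle u_a,v\rangle$. Under $\E_\nu$ these variables are independent, each with the distribution $\nu$ of its node.

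\begin{lemma}
\label{lem_test}
There is a noticeable $\gamma$ such that, for every state and every unit, we can compute a number $h\in[-1,1]$ and functions $\Phi_y(u_1,\ldots,u_s,v)$, $y=\pm1$, with the following properties.
\begin{enumerate}
\item $\Phi_y\ge0$ wherever $yS>0$.
\item $\E_\nu\Phi_y\le yh-\gamma$.
\item $\Phi_y$ is a linear combination of products $f(u_a)f'(u_b)g(v)$ of features, with $a\ne b$ and with coefficients of moderate size.
\item $h$ is determined by $x_1,\ldots,x_s$ and the summaries.
\end{enumerate}
\end{lemma}

\begin{proof}
We set $\Phi_y=0$ unless $v$ lies in the first piece of its node. Until the last paragraph, $v$ is restricted to this piece, and all expectations are conditional on it.

Let $\bar u_a$ be the mean of $u_a$ on its first piece. Then $S=\sum_{a=0}^sz_a$, where
\[
z_0=\Big\langle\sum_ax_a\bar u_a,v\Big\rangle,\qquad z_a=x_a\langle u_a-\bar u_a,v\rangle\quad(a\ge1).
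\]
Define scales by $\omega_0^2=\E z_0^2$ and, when $u_a\in P_l$ with $l\ge1$, by $\omega_a^2=\E[z_a^2\mid u_a\in P_l]$. Put $\omega_a=\infty$ when $u_a\in P_0$. For $a\ge1$, the scale $\omega_a$ is thus a function of the piece that contains $u_a$. Applying \eqref{eq_round} in each variable gives $|z_a|\le\beta\omega_a$ for all $a\ge0$.

All sums below run over indices at least $1$. Put
\[
Q(t)=\sum_a\Pp(\omega_a>t),\qquad\sigma=\frac1{8\beta^2},\qquad H=8s\beta^2,\qquad\sigma'=\frac{\sigma}{24s(s+1)^2\beta^2H^2}.
\]
Let $T$ be the least $t\ge\omega_0$ with $Q(t)\le\sigma$. It exists because $Q$ is a right-continuous step function that is eventually at most $s/d\le\sigma'/2$. There are three cases.

\emph{Case 1: $T=0$.} Take $\Phi_y=\sum_a\one_{\omega_a>0}-1$. Since $\omega_0=0$, this is nonnegative whenever $S\neq0$. Its mean is at most $\sigma-1$.

\emph{Case 2: $T>0$ and $Q(HT)\ge\sigma'$.} In this case a single term dominates $S$ with noticeable probability. Let $I_a=\one_{HT<\omega_a<\infty}$, and where $I_a=1$ put $\zeta_a=z_a/(\beta\omega_a)\in[-1,1]$. Take
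\[
\Phi_y=\sum_aI_a\Big(y\zeta_a-\zeta_a^2+\frac{2s}H+2\sum_{b\ne a}\one_{\omega_b>T}\Big).
\]
Suppose that $yS>0$ and $I_a=1$. If $\omega_b>T$ for some $b\ne a$, the bracket is nonnegative because $y\zeta_a-\zeta_a^2\ge-2$. Otherwise $|S-z_a|\le s\beta T$. Then $y\zeta_a\ge-s/H$, and so $y\zeta_a-\zeta_a^2\ge-2s/H$. Hence $\Phi_y\ge0$.

We have $\E[I_a\zeta_a^2]=\E I_a/\beta^2$. By independence, the part of $\Phi_y$ that does not involve $y$ has mean at most
\[
\sum_a\E I_a\,\Big(-\frac1{\beta^2}+\frac{2s}H+2\sigma\Big)\le-\frac{\sigma'-s/d}{2\beta^2}\le-\frac{\sigma'}{4\beta^2}.
\]

\emph{Case 3: $T>0$ and $Q(HT)<\sigma'$.} In this case large terms are rare enough to be removed. Put $\tilde z_a=z_a\one_{\omega_a\le HT}$ and $\tilde S=z_0+\sum_a\tilde z_a$. Then $\zeta=\tilde S/((s+1)\beta HT)$ lies in $[-1,1]$. Take
\[
\Phi_y=y\zeta-\zeta^2+2\sum_a\one_{\omega_a>HT}.
\]
This is nonnegative when $yS>0$, since either $\tilde S=S$ or the last term is at least $2$.

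We now bound $\E\tilde S^2$ from below. Given $v$, the variables $\tilde z_a$ are independent. Each has mean zero on the first piece of $u_a$, which has probability at least $1/2$. By Cauchy--Schwarz, $\E[\tilde z_a\mid v]^2\le\frac12\E[\tilde z_a^2\mid v]$. Therefore
\begin{equation}
\label{eq_var}
\E\tilde S^2\ge\sum_a\E\,\mathrm{Var}(\tilde z_a\mid v)\ge\frac12\sum_a\E\tilde z_a^2.
\end{equation}
If $T>\omega_0$, the minimality of $T$ gives $\sum_a\Pp(T\le\omega_a\le HT)\ge\sigma-\sigma'\ge\sigma/2$. Then \eqref{eq_var} yields $\E\tilde S^2\ge\sigma T^2/4$. If $T=\omega_0$, then \eqref{eq_var} yields
\[
T=\|z_0\|_2\le\|\tilde S\|_2+\sum_a\|\tilde z_a\|_2\le(1+\sqrt{2s})\|\tilde S\|_2.
\]
In both situations $\E\tilde S^2\ge\sigma T^2/(6s)$, that is, $\E\zeta^2\ge4\sigma'$. The part of $\Phi_y$ that does not involve $y$ thus has mean at most $-2\sigma'$.

In each case, let $h$ be the unconditional mean of the coefficient of $y$. It lies in $[-1,1]$; in Case 2 this is because $\sum_a\E I_a\le\sigma$. It depends only on the masses and the first two moments of the pieces, which proves the fourth property. The first piece of $v$ has probability at least $1/2$, so the second property holds with $\gamma=\sigma'/(8\beta^2)$. For the third, expand $\zeta^2$ and split every term according to the pieces. This gives a moderate number of terms, each involving $v$ and at most two of the $u_a$. On its pieces, each term is a bounded constant times at most two functions that are affine in each variable and bounded by $1$. Such a function has coefficients at most $1$ in the product of the orthonormal bases. Multiplying out gives the required form.
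\end{proof}

For triples $(j_e,j_e',k_e)$, $e\le m_0$, and coefficients $c\in[-1,1]^{m_0}$, define
\[
\mathcal T_c(f,f',g)=\frac1{m_0}\sum_ec_e\,f_{j_e}f'_{j_e'}g_{k_e}.
\]
The next lemma holds for all $c$ at once. This is what allows the covariate values to be arbitrary.

\begin{lemma}
\label{lem_list}
Let the triples be i.i.d., with each value having probability at most $\kappa/(p^2q)$. For every noticeable $\theta$ there is a noticeable $\theta'$ such that, if $D$ is a large enough power of $\log d$, the following hold with probability at least $1-d^{-2}$.
\begin{enumerate}
\item Each $k$ occurs at most $4\kappa m_0/q$ times.
\item For every $c$, we can compute in polynomial time a list $\mathcal L_c\subset[-1,1]^p$ of moderate size with this property. If $f,f',g$ have entries in $[-1,1]$ and $\mathcal T_c(f,f',g)\ge\theta$, then $\langle\ell,f\rangle\ge\theta'p$ for some $\ell\in\mathcal L_c$.
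\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: an unsigned matrix.} With probability $1-e^{-\Omega(m_0)}$, the triples are contained in a sample whose size is Poisson with mean $2m_0$. Adding further independent points, we may assume that they are contained in a multiset with i.i.d.\ Poisson counts of mean $\varrho=2\kappa m_0/(p^2q)$. The first claim follows from a Chernoff bound, since $m_0/q\ge D$.

For each $k$, define a $p^2\times p^2$ matrix $Z_k$. Its entry in row $(j_1,j_2)$ and column $(j_1',j_2')$ counts the ordered pairs of distinct points of the multiset located at $(j_1,j_1',k)$ and $(j_2,j_2',k)$. Every entry has mean $\varrho^2$.

Consider the $p\times p$ table of counts with third index $k$. Its row and column sums are Poisson with mean $\varrho p\le1$, because $\min(p,q)\ge d^{1/A}$. Replace $Z_k$ by zero if one of these sums exceeds $\log d$. With probability $1-d^{-3}$, no replacement occurs. The matrices $Z_k$ remain independent, and their row and column sums are at most $\log^2d$.

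Put $D_1=m_0/(p\sqrt q)\ge D$ and $Z=D_1^{-2}\sum_kZ_k$. The entries of $\E Z$ lie in $[0,4\kappa^2/p^2]$, so $\|\E Z\|\le4\kappa^2$. The centred summands have norm at most $b=2D^{-2}\log^2d$. Bounding norms by row sums shows that $D_1^{-4}\sum_k\E Z_kZ_k^\top$ and $D_1^{-4}\sum_k\E Z_k^\top Z_k$ have norm at most $v=4\kappa^2D^{-2}\log^2d$. The matrix Bernstein inequality \cite[Theorem 1.6]{tropp} gives
\[
\Pp(\|Z-\E Z\|\ge t)\le2p^2\exp\Big(-\frac{t^2}{2v+2bt/3}\Big).
\]
Put $\theta_1=\theta^2/4$ and $\Gamma=5\kappa^2$. For large enough $D$, with probability $1-d^{-3}$,
\begin{equation}
\label{eq_conc}
\|Z-\E Z\|\le\theta_1^2/(2\Gamma),\qquad\|Z\|\le\Gamma.
\end{equation}

\emph{Step 2: every signing has few large singular values.} This step follows the argument of \cite{brs,ahrs}. Define $Z^c$ in the same way as $Z$, but from the original triples, giving the pair $(e,e')$ the weight $c_ec_{e'}$. Then $|Z^c|\le Z$ entrywise, so $\|Z^c\|\le\Gamma$.

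Suppose that $Z^c$ has $J\ge1$ singular values at least $\theta_1$. Let $a_x,b_y\in\mathbb R^J$ be the rows of the corresponding matrices of left and right singular vectors, where $x,y\in[p]^2$. Put $\tilde a_x=a_xa_x^\top/\|a_x\|$, or $0$ if $a_x=0$, and define $\tilde b_y$ in the same way. By Cauchy--Schwarz,
\[
(J\theta_1)^2\le\Big(\sum_{x,y}Z_{xy}|\langle a_x,b_y\rangle|\Big)^2\le\sum_{x,y}Z_{xy}\|a_x\|\|b_y\|\cdot\sum_{x,y}Z_{xy}\langle\tilde a_x,\tilde b_y\rangle.
\]
The first factor is at most $\Gamma J$. For the second, let $G=\sum_x\tilde a_x$. Since $\sum_xa_xa_x^\top=I$, we have
\[
\|G\|_F^2=\sum_x\langle\tilde a_x,G\rangle\le\sum_x\|Ga_x\|\le p\|G\|_F.
\]
So $\|G\|_F\le p$, and the same holds for $\sum_y\tilde b_y$. All the inner products $\langle\tilde a_x,\tilde b_y\rangle$ are nonnegative. Hence $\E Z$ contributes at most $4\kappa^2$ to the second factor. By \eqref{eq_conc}, $Z-\E Z$ contributes at most $J\theta_1^2/(2\Gamma)$. It follows that $J\le J_0:=8\kappa^2\Gamma/\theta_1^2$.

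\emph{Step 3: the list.} Suppose that $\mathcal T_c(f,f',g)\ge\theta$. The vectors $F=f\otimes f/p$ and $F'=f'\otimes f'/p$ have norm at most $1$. Cauchy--Schwarz over $k$ gives
\[
\theta^2\le\frac q{m_0^2}\sum_k\Big(\sum_{e:\,k_e=k}c_ef_{j_e}f'_{j_e'}\Big)^2\le\frac q{m_0}+F^\top Z^cF'.
\]
For large $D$ we get $F^\top Z^cF'\ge2\theta_1$. The projection of $F$ on the leading $J$ left singular vectors therefore has norm at least $\theta_1/\Gamma$. One of these vectors, $W$, satisfies $|\langle W,F\rangle|\ge\theta_2:=\theta_1/(\Gamma\sqrt{J_0})$.

View $W$ as a $p\times p$ matrix of Frobenius norm $1$, so that $|f^\top Wf|\ge\theta_2p$. It has at most $4/\theta_2^2$ singular values above $\theta_2/2$. By the same reasoning, one of the corresponding left singular vectors $\xi$ has $|\langle\sqrt p\,\xi,f\rangle|\ge\theta_3p$, where $\theta_3=\theta_2^2/4$.

Clip the entries of $\sqrt p\,\xi$ to $[-2/\theta_3,2/\theta_3]$. This changes the inner product by at most $\theta_3p/2$. Multiplying by $\theta_3/2$ gives $\ell\in[-1,1]^p$ with $|\langle\ell,f\rangle|\ge\theta_3^2p/4$. The list consists of the vectors $\pm\ell$ for all choices of $W$ and $\xi$.
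\end{proof}

From now on, $e$ ranges over $m_0$ units with i.i.d.\ patterns. We write $h_e$ and $\Phi_e$ for the objects of Lemma \ref{lem_test}, with $y=y_e$.

\begin{lemma}
\label{lem_weak}
For large enough $D$, the following holds with probability at least $1-s^2d^{-2}$. Given any weights $w_e\in[0,1]$ with average at least $\epsilon/2$, we can find in quasi-polynomial time a state for which
\begin{equation}
\label{eq_weak}
\frac1{m_0}\sum_ew_ey_eh_e\ge\frac{\gamma\epsilon}4.
\end{equation}
\end{lemma}

\begin{proof}
Define the potential of a state by
\[
\Psi=\frac1p\sum_j\log\frac1{\mu_j(u_j^*)}+\frac1q\sum_k\log\frac1{\mu_k'(v_k^*)},
\]
where $\mu_j$ and $\mu_k'$ are the distributions of the covariates and of the responses. It is nonnegative, and it equals $2\log|\Sigma|$ at the uniform state.

Suppose that a state fails \eqref{eq_weak}. By \eqref{eq_truth} and Lemma \ref{lem_test},
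\[
\frac1{m_0}\sum_ew_e\big(\Phi_e(u^*,v^*)-\E_\nu\Phi_e\big)\ge\frac{\gamma\epsilon}4.
\]
Expand each $\Phi_e$ in features, and group the terms by the pair $(a,b)$ and the three feature indices. There is a moderate number of groups, and their coefficients have moderate size. After rescaling the coefficients to $[-1,1]$, one group therefore satisfies
\[
\mathcal T_c(f^*,f'^*,g^*)-\mathcal T_c(\bar f,\bar f',\bar g)\ge6\theta
\]
for a noticeable $\theta$ that does not depend on the state. Here the triples are $(j_{e,a},j_{e,b},k_e)$. A star denotes the value of the chosen feature at the true vector of each node, and a bar denotes its mean under $\nu$. For every group, $c$ and the barred vectors are known. We work on the event that Lemma \ref{lem_list} holds with this $\theta$ for all pairs $(a,b)$.

One of the three quantities
\[
\mathcal T_c(f^*-\bar f,f'^*,g^*),\qquad\mathcal T_c(\bar f,f'^*-\bar f',g^*),\qquad\mathcal T_c(\bar f,\bar f',g^*-\bar g)
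\]
is at least $2\theta$. In the first case, apply Lemma \ref{lem_list} to $(f^*-\bar f)/2$. Some listed $\ell$ then has $\langle\ell,f^*-\bar f\rangle\ge2\theta'p$. The second case is the same with $a$ and $b$ exchanged. In the third case, the known vector
\[
\ell_k=\frac q{4\kappa m_0}\sum_{e:\,k_e=k}c_e\bar f_{j_{e,a}}\bar f'_{j_{e,b}}
\]
lies in $[-1,1]^q$ and has $\langle\ell,g^*-\bar g\rangle\ge\theta q/(2\kappa)$. Put $t=\min(\theta',\theta/(4\kappa))$. In every case, the average correlation over the nodes is at least $2t$.

We describe the update in the first case; the other two are identical. Multiply $\mu_j(u)$ by $\exp[t\ell_jf_j(u)]$ and normalize, where $f_j$ is the chosen feature of node $j$. We have $|\E_{\mu_j}f_j-\bar f_j|\le2/d$. By Hoeffding's lemma, $\log\mu_j(u_j^*)$ increases by at least $t\ell_j(f_j^*-\bar f_j)-2t/d-t^2/2$. So $\Psi$ decreases by at least $t^2$.

Now explore all choices of group, case and list element, to depth $\lfloor2t^{-2}\log|\Sigma|\rfloor+1$, testing \eqref{eq_weak} at every state. Along one branch the potential falls by $t^2$ at each failure, so that branch reaches a successful state. The tree has moderate depth and degree, and each state costs time polynomial in $d|\Sigma|$.
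\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{th_upper}]
Use $\lceil2m_0/\epsilon\rceil$ observations. If they contain fewer than $m_0$ distinct units, memorize their labels. As long as the unseen units have mass above $\epsilon$, each draw finds a new one with probability above $\epsilon$. By a Chernoff bound, the probability that we memorize and have risk above $\epsilon$ is at most $e^{-m_0/4}$.

Otherwise, keep the first $m_0$ distinct units. To avoid conditioning, regard them as the first $m_0$ distinct units in an infinite sequence of draws. They form a uniform sample without replacement, chosen independently of the patterns, $X$ and $M^B$. Their patterns are therefore i.i.d., and Lemma \ref{lem_weak} applies.

Let $\phi$ be the function with $\phi(1)=0$ and $-\phi'(t)=\min(1,(1-t)_+)$. It is nonnegative, its derivative is $1$-Lipschitz, and $\phi(0)=1/2$. Put $\vartheta=\gamma\epsilon/4$ and start from $F=0$. While the weights $w_e=-\phi'(y_eF_e)$ have average at least $\epsilon/2$, find $h$ by Lemma \ref{lem_weak} and replace $F$ by $F+\vartheta h$. Each step lowers the average of $\phi(y_eF_e)$ by at least $\vartheta^2/2$, so there are at most $\vartheta^{-2}$ steps. A misclassified unit has weight $1$. Hence the final training error is below $\epsilon/2$. We output $\widehat Y_{i,k_i}=F_i$.

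This predictor is determined by at most $\vartheta^{-2}$ summaries per node. Given the problem, it therefore belongs to a fixed family of size at most $e^{Kd}$, for a moderate $K$. Hoeffding's inequality holds for sampling without replacement \cite{hoeffding}. So the probability that some member has risk more than $\epsilon/2$ above its training error is at most $\exp(Kd-m_0\epsilon^2/2)$. Since $m_0\ge Dd$, this is at most $e^{-d}$ for large $D$. The three failure probabilities add up to less than $1/d$.
\end{proof}

\subsection{Proof for Theorem \ref{th_lower}}

Fix $0<\alpha_1<\alpha$, and put
\[
n=\lfloor N^{1+\alpha_1}\rfloor,\qquad L=\lceil\alpha\log_2N\rceil,\qquad c=\lceil4/(\alpha-\alpha_1)\rceil.
\]
We use $c$ \emph{copies}, each with $L$ \emph{levels}. For each copy $g$ and level $l$, take an independent secret $z^{g,l}$ and an infinite sequence of equations as in Assumption \ref{as_lpn}. For each unit, draw independently a uniform response $k_i\in[N]$ and a uniform label $y_i\in\{-1,1\}$.

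From each sequence, unit $i$ takes the first unused equation whose third index is $k_i$, say $(j,j',k_i,b)$. Its \emph{coin} at $(g,l)$ is $C_l=z^{g,l}_{j'}z^{g,l}_{k_i}$. Within a copy, the unit bets until a coin shows its label. That is, $I_l=1$ if $C_1=\cdots=C_{l-1}=-y_i$, and $I_l=0$ otherwise.

The pair $(g,l)$ owns two blocks of $N$ covariates, so $p=2cLN$. The row $x_i$ has the entry $-(-1)^{I_l}b$ at position $j$ of the first block, and the entry $1$ at position $j'$ of the second. Its other entries in these blocks are zero. The patterns are i.i.d., with $s=2cL$. The probability in Definition \ref{df_sparse} is at most $1/(N(N-1)(N-2))$, so $\kappa=O(\log^2N)$.

Let $\mathcal E$ be the event that every $k$ is the response of at most $2N^{\alpha_1}$ units, and that only the first $\lfloor N^{1+\alpha}\rfloor$ equations of each sequence are used. By Chernoff bounds, $\mathcal E$ fails with probability at most $\exp(-N^{\Omega(1)})$.

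\begin{lemma}
\label{lem_decode}
With probability $1-O(1/N)$, there is a matrix $M^B$ of rank at most $c(L+1)$, with entries at most $2^{L-2}$ in absolute value, such that $(XM^B)_{i,k_i}=y_i$ for all $i$. Moreover, $|(XM^B)_{ik}|\le2^L-1$ for all $i$ and $k$.
\end{lemma}

\begin{proof}
Say that a unit \emph{fails} in a copy if one of its $L$ equations is flipped, or if none of its coins equals its label. Condition on the responses, the labels and the index triples, within the event $\mathcal E$. The $L$ coins of a unit are independent and uniform, because the levels have independent secrets and $j'\ne k_i$. So a unit fails with probability at most $(L+1)N^{-\alpha}$.

For a given response and copy, the probability that some unit fails is at most $2(L+1)N^{\alpha_1-\alpha}\le N^{-(\alpha-\alpha_1)/2}$. The copies are conditionally independent, so this happens in all $c$ of them with probability at most $N^{-2}$. Hence, with probability $1-1/N$, every response $k$ has a copy $g(k)$ in which none of its units fails.

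Column $k$ of $M^B$ vanishes outside copy $g(k)$. At level $l$ of that copy, write $z=z^{g(k),l}$. The column equals $2^{l-2}z$ on the first block and $2^{l-2}z_kz$ on the second. The columns that use a given copy lie in the span of $L+1$ vectors: one for all the first blocks together, and one for each second block. This proves the bound on the rank.

Level $l$ contributes at most $2^{l-1}$ in absolute value to any entry of $XM^B$, which gives the last claim. For the entry $(i,k_i)$ the equation is not flipped, so $bz_j=C_l$. The contribution is then
\[
2^{l-2}\big(C_l-(-1)^{I_l}C_l\big)=2^{l-1}I_lC_l.
\]
If $l^*$ is the first level whose coin equals $y_i$, these contributions add up to
\[
y_i\Big(2^{l^*-1}-\sum_{l<l^*}2^{l-1}\Big)=y_i.\qedhere
\]
\end{proof}

\begin{lemma}
\label{lem_hide}
Under Assumption \ref{as_lpn}, every efficient test has advantage $o(1)$ in distinguishing $(X,(k_i),(y_i))$ from a null version, in which the labels are uniform and independent of $(X,(k_i))$.
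\end{lemma}

\begin{proof}
Order the $cL$ pairs $(g,l)$ by increasing level. In experiment $t$, the first $t$ pairs use true equations, and the others use independent uniform signs $b$. Experiment $cL$ is the construction. If $b$ is uniform, then so is $(-1)^{I_l}b$, whatever the value of $I_l$. Experiment $0$ is therefore a null version.

Given a challenge list of equations, choose $t$ uniformly in $[cL]$, and generate the responses and the labels. Generate the first $t-1$ pairs with secrets of our own. The bets at pair $t$ depend only on the labels and on lower levels, so we can compute them. Use the challenge equations for pair $t$, and stop if they run out. For the later pairs, use fresh triples and uniform signs. Then run the test.

Apart from the event that the equations run out, this simulates experiment $t$ if the challenge is true, and experiment $t-1$ if it is uniform. Summing over $t$, the advantage of the test is at most $cL\cdot o(1/\log N)+o(1)=o(1)$.
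\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{th_lower}]
Take $\alpha_1\in(\alpha_0,\alpha)$. When Lemma \ref{lem_decode} succeeds, the construction has the stated parameters. When it fails, give each $x_i$ a single entry $1$ within its pattern, and let all entries of $M^B$ be $1$. This defines a sparse problem, and the change affects probabilities by $o(1)$.

Given an efficient algorithm, consider the test that samples $m$ units, runs the algorithm on their labels, and accepts if it errs on less than a fraction $1/2-\epsilon$ of all the units. In the null version, at least $n-m=(1-o(1))n$ labels are independent of the output. By Hoeffding's inequality, the test then accepts with probability $o(1)$. By Lemma \ref{lem_hide}, the same is true for the construction.
\end{proof}

\subsection{Proof for Proposition \ref{pr_gibbs} and Corollary \ref{co_threshold}}

\begin{proof}[\bf Proof of Proposition \ref{pr_gibbs}]
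Put $\varsigma=\lambda/m\le2/5$. Fix $M$ and a position, let $u=\sign(XM^B)\cdot(XM)$ at that position, and put $t=\min((1-u)_+,2)$. Let $\Delta$ be the hinge loss of $M$ minus that of $M^B$. Then $\Delta\ge t$ if the label is not flipped, and $\Delta\ge-t$ if it is. Hence
\[
\E e^{-\varsigma\Delta}\le\tfrac34e^{-\varsigma t}+\tfrac14e^{\varsigma t}\le1-\varsigma t/8.
\]
The last step follows from convexity, by checking the endpoints $\varsigma t=0$ and $\varsigma t=4/5$.

Let $\mathcal D(M)=\Pi(u\le0)$, so that $R(M)\le\overline R+\mathcal D(M)$. Since $t\ge1$ when $u\le0$, independence gives, in both sampling schemes,
\[
\E\exp\big\{\lambda\mathcal D(M)/8-\lambda[r^h(M)-r^h(M^B)]\big\}\le1.
\]
Integrate against $\pi$, and apply the Donsker--Varadhan formula \cite{catoni} and Jensen's inequality. The Gibbs posterior minimizes $\int r^h\,d\rho+\mathcal K(\rho,\pi)/\lambda$, where $\mathcal K$ is the Kullback--Leibler divergence. So, for every fixed $\rho$,
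\[
\frac18\,\E\int\mathcal D\,d\widehat\rho_\lambda\le\E\int[r^h(M)-r^h(M^B)]\,\rho(dM)+\frac{\mathcal K(\rho,\pi)}\lambda.
\]
Let $\rho$ be the translate of $\pi$ by $M^B$. Lemmas 1 and 2 of \cite{dalalyan} give
\[
\int\|M\|_F^2\,d\pi\le pq\tau^2,\qquad\mathcal K(\rho,\pi)\le2r(p+q+2)\log\Big(1+\frac{\|M^B\|_F}{\tau\sqrt{2r}}\Big).
\]
The prior is invariant under permutations and sign changes of rows and columns. Its entries are therefore uncorrelated, each with variance at most $\tau^2$. As the hinge loss is $1$-Lipschitz, the integral of $r^h(M)-r^h(M^B)$ is at most
\[
\tau\max_i\|x_i\|\le\sqrt{\frac{p+q}{2pqm}}\le\frac{p+q}m.\qedhere
\]
\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{co_threshold}]
The first claim combines Theorems \ref{th_upper} and \ref{th_lower}, with $\alpha_0>1/2-\delta$. The risk bound in the second claim follows from Proposition \ref{pr_gibbs}. By Markov's inequality, the set $\{M:R(M)\le1/4\}$ then has posterior mass tending to one in probability. By Theorem \ref{th_lower}, its mass under any efficient sampler tends to zero in probability.
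\end{proof}

\subsection{Proof for Theorem \ref{th_complete}}

\begin{proof}[\bf Proof of Theorem \ref{th_complete}]
Take the sparse problem constructed for Theorem \ref{th_lower}, with $\alpha_1=\alpha/2$. Append $(1,k_i,k_i^2)$ to row $i$ of $X$, and append $2^L(k^2,-2k,1)^\top$ to column $k$ of $M^B$. This raises the rank by at most $3$, and it adds $2^L(k-k_i)^2$ to the entry $(i,k)$ of $XM^B$. By Lemma \ref{lem_decode}, that entry now equals $y_i$ if $k=k_i$, and it is at least $1$ otherwise.

Put $Y_{ik}=1$ for $k\ne k_i$. Let $Y_{i,k_i}$ be $y_i$, flipped independently with probability $\eta$. Then $M^B$ is a Bayes matrix and $\overline R=\eta/q$. Proposition \ref{pr_gibbs} bounds the expected excess risk of the posterior by $O(N\log^3N/(nq))=o(\overline R)$. This proves the first claim.

If a predictor disagrees with $y_i$ at a fraction $f$ of the positions $(i,k_i)$, then
\[
R(\widehat Y)\ge\frac{\eta+(1-2\eta)f}q.
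\]
A test that is given $(X,(k_i),(y_i))$ can append the three covariates, generate $Y$, run the algorithm and compute $f$. In the null version, the labels are independent given the input of the algorithm, and each takes either value with probability at least $\eta$. So $f\ge\eta(1-\epsilon)$ with probability tending to one. By Lemma \ref{lem_hide}, the same holds for the construction. On this event $R(\widehat Y)\ge(2-2\eta-\epsilon)\overline R$.
\end{proof}

\end{document}
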